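\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\grad}{\mathrm{grad}\,}
\newcommand{\Hess}{\mathrm{Hess}\,}
\newcommand{\step}[1]{\par\noindent\textbf{Step #1}.}

\begin{document}

\title{Linear-Size Sparsification of Commutator Sums and Application to Sub-sampled Joint Diagonalization}
\author{Claude}
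\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is proved that every sum $\sum_{i=1}^n\|A_iX-YB_i\|_F^2$ with $d\times d$ coefficient matrices is approximated within a factor $1\pm\varepsilon$, for all $X$ and $Y$ at once, by a reweighted sum of $\OO(d/\varepsilon^2)$ of its terms. This extends the linear-size sparsification theorem of Batson, Spielman and Srivastava from graph Laplacians to sums of squared commutators, for which the general theory of quadratic forms gives $\OO(d^2/\varepsilon^2)$ terms. For $n\ge d$, an importance sampling rule computed in nearly linear time in the size of the dense input needs only one more logarithmic factor. As an application, $\OO(d/\varepsilon^2)$ reweighted members of any family of symmetric matrices preserve the joint diagonalization residual (the off-diagonal energy, for square frames) with relative error $\varepsilon$ on the whole Stiefel manifold. For $d^{-1/2}\le\varepsilon<1$, this size is shown to be optimal for reweighted subfamilies in the worst case, up to a constant factor.
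\end{abstract}

\noindent\textbf{Keywords:} Stiefel manifold; joint diagonalization; sub-sampling; spectral sparsification; statistical dimension; inexact cubic regularization

\section{Introduction}

We study the joint diagonalization (JD) problem on the Stiefel manifold:
\begin{equation}\label{jd}
\min_{U\in\St(r,d)}f(U):=-\frac1n\sum_{i=1}^n\|\diag(U^TC_iU)\|_F^2,
\end{equation}
where $C_1,\dots,C_n\in\R^{d\times d}$ are symmetric and $n$ is large. The problem is a basic tool of blind source separation; see, e.g., \cite{CS,Theis}. How far the columns of $U$ are from being common eigenvectors is measured by the residual
\begin{equation}\label{res}
h(U):=\frac1n\sum_{i=1}^n\|C_iU-U\diag(U^TC_iU)\|_F^2.
\end{equation}
If $r=d$, then $h$ is the usual off-diagonal energy and $h-f$ is constant, so that \eqref{jd} is the problem of minimizing $h$.

A pass through all $n$ matrices is expensive, and second-order methods for finite sums therefore work with sub-samples. Trust-region and cubic regularization methods with sub-sampled Hessians are analyzed in \cite{Xu}, and a Riemannian trust-region method with sub-sampled gradients and Hessians is given in \cite{KM}. Li and Wang \cite{LW} develop the corresponding Riemannian adaptive cubic regularization algorithm, with iteration complexity $\OO(\max\{\varepsilon_g^{-2},\varepsilon_H^{-3}\})$, and apply it to \eqref{jd} using $n/4$ matrices for the gradient and $n/40$ for the Hessian. The sampling estimates used in \cite{KM,LW} bound an additive error at one prescribed point. They call for a new sample at each iterate, and the acceptance test still evaluates the full objective. This leaves a basic question: how many of the matrices does the problem really need? In other words, how small can one fixed, reweighted sub-sample be if it has to reproduce the residual, with small relative error, everywhere on the manifold?

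Each term of \eqref{res} is a positive semidefinite quadratic form in the entries of $C_i$. Hence the theorem of Batson, Spielman and Srivastava \cite{BSS} gives a sub-sample of size $\OO(d^2/\varepsilon^2)$; see also \cite{dCHS}. To our knowledge, no better bound has been published for arbitrary data. This bound gives no saving when $n=\OO(d^2)$, as happens for the cumulant matrices of JADE \cite{CS}. The familiar reduction of JADE to $d$ eigen-matrices is justified by an exact source model. The randomized method of \cite{HK} computes an approximate diagonalizer of a nearly commuting family from random linear combinations, with an error bound that grows polynomially with $d$. Coresets for subspace fitting \cite{FSS,LMW} concern data points and do not cover \eqref{res}. For sums of positive semidefinite matrices, sparsifiers smaller than the ambient dimension are known for Cayley graphs \cite{HLMPZ} and, up to logarithmic factors, in terms of a connectivity parameter of the family \cite{BKLM}.

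We show that the answer is linear in $d$. The residual is a sum of squared commutators, and our main result (Theorem \ref{thm-main}) concerns a larger class of sums. For arbitrary $A_i,B_i\in\R^{d\times d}$ and $\varepsilon\in(0,1)$, there are weights $w_i\ge0$, of which only $\OO(d/\varepsilon^2)$ are nonzero, such that
\begin{equation}\label{goal}
\Big|\sum_{i=1}^n(w_i-1)\|A_iX-YB_i\|_F^2\Big|\le\varepsilon\sum_{i=1}^n\|A_iX-YB_i\|_F^2\quad\forall X,Y\in\R^{d\times d}.
\end{equation}
Thus the number of terms is of the order of the square root of the number of variables. No commutativity, spectral gap or statistical model is assumed. We also give a sampling rule with explicit constants, which attains \eqref{goal} with probability $1-\delta$ from $\OO(d\varepsilon^{-2}\log(2d/\delta))$ samples (Theorem \ref{thm-sample}). For JD, the same weights preserve $h$ with relative error $\varepsilon$ on every $\St(r,d)$, and they control the errors in $f$ and in the Riemannian gradients and Hessians at all points (Theorem \ref{thm-jd}). Conversely, for each $r$, some families need $\Omega(\min\{d/\varepsilon^2,d^2\})$ nonzero weights to preserve $h$ (Theorem \ref{thm-lower}). So the worst-case size is $\Theta(d/\varepsilon^2)$ when $d^{-1/2}\le\varepsilon<1$.

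The proof of \eqref{goal} has three steps. First, multiplying $A_iX-YB_i$ by Gaussian vectors on both sides writes the problem as an average of problems in only $2d$ variables. Each of these has a small sparsifier, but the sparsifiers differ and their average need not be sparse. Second, we find a quantity that does survive the averaging, namely the statistical dimension of the cone generated by the vectors of the $n$ terms, and we bound it by $72d$. Third, we show that this bound, which holds for all subfamilies, allows a fixed fraction of the terms to be removed at a time.

Several tools come from earlier works. The projection step is that of Rothvoss \cite{Rothvoss}, and sparsification by repeated partial colorings is due to Reis and Rothvoss \cite{RR}. The passage from a one-sided estimate to a two-sided one is inspired by their work \cite{RR2}, which uses volume estimates. The barrier in Lemma \ref{lem-barrier} is in the spirit of \cite{BSS}. Sampling by leverage scores and sensitivities comes from \cite{SS,LS}, and rank-one Gaussian probes are used for norm estimation in \cite{BK}.

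The remainder has three sections. Section \ref{sec2} fixes the notation and collects the probabilistic tools. Section \ref{sec3} presents the two sparsification algorithms and their analysis. Section \ref{sec4} contains the application to JD and the lower bound.

\section{Notation and Preliminaries}\label{sec2}

We refer to \cite{AMS} for optimization on manifolds and to \cite{Rock} for convex analysis. For vectors, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, sum and maximum norms. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, $M^+$ is the pseudoinverse, $\diag(M)$ is the diagonal part, and $[M,X]:=MX-XM$. The standard basis vectors are $e_1,e_2,\dots$. The letter $g$ always denotes a standard Gaussian vector, and $\xi$ a vector of independent uniform signs.

Let $J:=\{1,\dots,n\}$, and let $A_i,B_i\in\R^{d\times d}$ $(i\in J)$ be not all zero. For $w\in\R^n$ put
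\[
q_i(X,Y):=\|A_iX-YB_i\|_F^2,\qquad Q_w:=\sum_{i\in J}w_iq_i,\qquad Q:=\sum_{i\in J}q_i.
\]

\begin{definition}[$\varepsilon$-sparsifier]
Let $\varepsilon\in(0,1)$. A vector $w\in[0,\infty)^n$ is an $\varepsilon$-sparsifier of the pairs $(A_i,B_i)$ if $(1-\varepsilon)Q\le Q_w\le(1+\varepsilon)Q$ on $\R^{d\times d}\times\R^{d\times d}$. Its size is the number of its nonzero entries.
\end{definition}

The next notion is taken from \cite{ALMT}.

\begin{definition}[statistical dimension]
For a convex cone $\K\subset\R^m$ containing $0$, set
\[
W_\K(g):=\sup\{\langle g,a\rangle:a\in\K,\ \|a\|\le1\}\quad\mbox{and}\quad\sd(\K):=\E\,W_\K(g)^2.
\]
\end{definition}

Clearly $\langle g,a\rangle\le W_\K(g)\|a\|$ for all $a$ in the closure of $\K$. The following facts are standard; see \cite{BLM,Ver} for (i)--(iv) and \cite{Tropp} for (v).

\begin{lemma}\label{lem-facts}
{\rm(i)} If $\gamma:\R^m\to\R^m$ is continuously differentiable and Lipschitz, then $\E\langle g,\gamma(g)\rangle=\E\,\tr D\gamma(g)$.

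{\rm(ii)} Let $\emptyset\ne T\subset[-b,b]^m$ and $Z(x):=\sup_{t\in T}\langle x,t\rangle$. Then $\E Z(\xi)\le\sqrt{\pi/2}\,\E Z(g)$, and $\Pr(Z(\xi)\ge\E Z(\xi)+u)\le\exp(-u^2/(2b^2m))$ for $u>0$.

{\rm(iii)} A $k\times k$ matrix $G$ with independent standard Gaussian entries satisfies $\E\|G\|\le2\sqrt k$.

{\rm(iv)} The average of $L$ independent $[0,1]$-valued variables with mean $\mu$ is at most $\mu/2$ with probability at most $\exp(-L\mu/8)$.

{\rm(v)} Let $M_1,\dots,M_N$ be independent positive semidefinite matrices of order $k$ with $\|M_j\|\le R$ and $\sum_j\E M_j=I$. Then $\Pr(\|\sum_jM_j-I\|>\varepsilon)\le2k\exp(-\varepsilon^2/(3R))$ for $\varepsilon\in(0,1)$.
\end{lemma}

The lemma below says that sets of small Gaussian width cannot fit random signs, even if a few coordinates may be discarded. It is used in both the upper and the lower bound.

\begin{lemma}\label{lem-fit}
Let $b\ge1$ and $\alpha\in(0,\frac1{100}]$. For each $S\subset\{1,\dots,m\}$ with $|S|\ge(1-\alpha)m$, let $T_S\subset[-b,b]^S$ be a nonempty deterministic set such that
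\begin{equation}\label{width}
\E\sup_{t\in T_S}\sum_{i\in S}g_it_i\le\frac m3.
\end{equation}
Then the probability that $\sum_{i\in S}\xi_it_i\ge|S|$ for some such $S$ and some $t\in T_S$ is at most
\[
\exp\Big(m\Big(\alpha\ln\frac e\alpha-\frac1{8b^2}\Big)\Big).
\]
\end{lemma}

\begin{proof}
Fix $S$, and extend the vectors of $T_S$ by zeros. By Lemma \ref{lem-facts}(ii), the mean of $\sup_{t\in T_S}\langle\xi,t\rangle$ is at most $\sqrt{\pi/2}\,m/3<0.42m$. Since $|S|\ge0.99m$, the supremum reaches $|S|$ only if it exceeds its mean by $m/2$. This has probability at most $\exp(-m/(8b^2))$. The number of sets $S$ is
\[
\sum_{j\le\alpha m}\binom mj\le\alpha^{-\alpha m}(1+\alpha)^m\le(e/\alpha)^{\alpha m},
\]
and a union bound completes the proof.
\end{proof}

\section{Sparsification algorithms}\label{sec3}

A \emph{probe} is a pair $\omega=(y,v)$ of independent standard Gaussian vectors in $\R^d$. Define the vectors
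\[
c_i(\omega):=\begin{pmatrix}A_i^Ty\\B_iv\end{pmatrix}\in\R^{2d},\qquad z(\omega;X,Y):=\begin{pmatrix}Xv\\-Y^Ty\end{pmatrix}\in\R^{2d}.
\]
The analysis rests on the identity
\begin{equation}\label{probe}
y^T(A_iX-YB_i)v=\langle c_i(\omega),z(\omega;X,Y)\rangle,
\end{equation}
in which $c_i$ does not depend on $(X,Y)$ and $z$ does not depend on $i$. The leverage scores of the probe are
\[
\ell_i(\omega):=c_i(\omega)^T\Gamma(\omega)^+c_i(\omega),\quad\mbox{where}\quad\Gamma(\omega):=\sum_{l\in J}c_l(\omega)c_l(\omega)^T.
\]
We propose two algorithms. The first is a fast sampling rule, and the second attains the optimal size.

\begin{algorithm}(Sub-sampling by rank-one probes)\label{alg1}
\step0 Given $\varepsilon,\delta\in(0,1)$, set $L:=\lceil40\ln(2n/\delta)\rceil$ and $N:=\lceil60d\varepsilon^{-2}\ln(8d^2/\delta)\rceil$.
\step1 Draw independent probes $\omega_1,\dots,\omega_L$, and compute $\bar\ell_i:=\frac1L\sum_{j=1}^L\ell_i(\omega_j)$ for $i\in J$.
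\step2 Draw $N$ indices independently from $J$ with probabilities $p_i:=\bar\ell_i/\sum_{l\in J}\bar\ell_l$.
\step3 If $i$ was drawn $N_i\ge1$ times, set $w_i:=N_i/(Np_i)$. Set the other weights to zero and return $w$.
\end{algorithm}

\begin{algorithm}(Sparsification by partial colorings)\label{alg2}
\step0 Given $\varepsilon\in(0,1)$, set $\theta:=1/2000$, $s:=72d$, $m_*:=48^2\theta^{-4}s\varepsilon^{-2}$ and $w:=(1,\dots,1)$.
\step1 Set $J_w:=\{i:w_i>0\}$ and $m:=|J_w|$. If $m\le m_*$, return $w$.
\step2 Set $\rho:=6\theta^{-1}\sqrt{s/m}$ and
\begin{equation}\label{body}
\mathcal P:=\Big\{x\in[-1,1]^{J_w}:\Big|\sum_{i\in J_w}x_iw_iq_i(X,Y)\Big|\le\rho\,Q_w(X,Y)\ \ \forall X,Y\Big\}.
\end{equation}
\step3 Draw new signs $\xi\in\{-1,1\}^{J_w}$, and let $x$ be the Euclidean projection of $2\xi$ onto $\mathcal P$.
\step4 If fewer than $\theta m$ entries of $x$ have modulus one, go to Step 3. Otherwise the iteration is \emph{successful}; replace $x$ by $-x$ if necessary, so that at least $\theta m/2$ entries equal $-1$.
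\step5 Set $w_i:=(1+x_i)w_i$ for $i\in J_w$, and go to Step 1.
\end{algorithm}

\begin{remark}
The set \eqref{body} is a cube cut by two linear matrix inequalities of order $2d^2$, so Step 3 is a semidefinite program. We assume that it is solved exactly. The constant in $m_*$ is very large and has not been optimized. Algorithm \ref{alg2} serves to determine the order of the optimal size, while Algorithm \ref{alg1} is the one intended for computation.
\end{remark}

We begin with the moments of a probe.

\begin{lemma}\label{lem-moment}
For every $M\in\R^{d\times d}$,
\[
\E(y^TMv)^2=\|M\|_F^2,\qquad\E(y^TMv)^4\le9\|M\|_F^4,\qquad\E|y^TMv|\ge\frac2\pi\|M\|_F.
\]
\end{lemma}

\begin{proof}
We may assume that $\|M\|_F=1$. Let $\sigma_j$ be the singular values of $M$. Then $y^TMv$ has the law of $g_0(\sum_j\sigma_j^2g_j^2)^{1/2}$, where $g_0,\dots,g_d$ are independent standard Gaussian variables. This gives the equality. Since $\sum_j\sigma_j^2=1$, Jensen's inequality yields
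\[
\Big(\sum_j\sigma_j^2g_j^2\Big)^2\le\sum_j\sigma_j^2g_j^4\quad\mbox{and}\quad\Big(\sum_j\sigma_j^2g_j^2\Big)^{1/2}\ge\sum_j\sigma_j^2|g_j|.
\]
It remains to use $\E g_j^4=3$ and $\E|g_j|=\sqrt{2/\pi}$.
\end{proof}

The \emph{sensitivity} of the $i$-th term is $\tau_i:=\max\{q_i(X,Y):Q(X,Y)=1\}$. For general quadratic forms in $2d^2$ variables, the sensitivities can add up to $2d^2$. Here their sum is linear in $d$, and a few probes suffice to bound each of them.

\begin{lemma}\label{lem-sens}
We have $\sum_{i\in J}\tau_i\le\pi^2d/2$. Moreover, with probability at least $1-\delta/2$, the probabilities in Algorithm \ref{alg1} satisfy $p_i\ge\tau_i/(20d)$ for all $i\in J$.
\end{lemma}

\begin{proof}
Each $c_i$ lies in the range of $\Gamma$. Hence, for every probe,
\begin{equation}\label{lev}
\sum_{i\in J}\ell_i=\mathrm{rank}\,\Gamma\le2d\quad\mbox{and}\quad\langle c_i,z\rangle^2\le\ell_i\,z^T\Gamma z\quad\forall z\in\R^{2d}.
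\end{equation}
Fix $i$ with $\tau_i>0$, and fix $(X,Y)$ with $Q(X,Y)=1$ and $q_i(X,Y)=\tau_i$. With $z=z(\omega;X,Y)$, put $\chi:=|\langle c_i,z\rangle|/\sqrt{\tau_i}$ and $V:=z^T\Gamma z$. By \eqref{probe}, \eqref{lev} and Lemma \ref{lem-moment},
\[
\E\chi\ge\frac2\pi,\qquad\E\chi^2=\E V=1,\qquad\chi^2\le\frac{\ell_i}{\tau_i}V.
\]
The Cauchy--Schwarz inequality gives $4/\pi^2\le\E\ell_i/\tau_i$. Summing $\tau_i\le\frac{\pi^2}4\E\ell_i$ over $i$ proves the first assertion.

Now let $\zeta:=\min\{\ell_i/\tau_i,1\}$. Whichever term attains the minimum, we have $\chi^2\le\zeta(V+\chi^2)$. So $4/\pi^2\le2\E\zeta$ by the same inequality, and $\E\zeta>1/5$. Lemma \ref{lem-facts}(iv) shows that
\[
\Pr(\bar\ell_i<\tau_i/10)\le e^{-L/40}\le\frac\delta{2n}.
\]
The second assertion follows from a union bound and $\sum_l\bar\ell_l\le2d$.
\end{proof}

Lemma \ref{lem-sens} is enough for independent sampling. To remove the logarithm we use the statistical dimension, which we first estimate for a single probe.

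\begin{lemma}\label{lem-barrier}
Let $c_1,\dots,c_m\in\R^k$ and $\K:=\{(c_i^TZc_i)_{i=1}^m:Z\succeq0\}$. Then $\sd(\K)\le4k$.
\end{lemma}

\begin{proof}
The claim is trivial if all $c_i$ vanish. Otherwise, passing to their span, we may assume that they span $\R^k$. Put $M(t):=\sum_it_ic_ic_i^T$. The function
\[
\varphi(t):=-2\ln\det M(t)
\]
is smooth and convex on the nonempty open convex set $\{t\in\R^m:M(t)\succ0\}$. It tends to $+\infty$ at the boundary, and it is bounded below by a constant minus $2k\ln\|t\|$. Therefore, for each $g$, the function $\frac12\|t+g\|^2+\varphi(t)$ has a unique minimizer $t=t(g)$, characterized by $t+\nabla\varphi(t)=-g$. Set $\gamma(g):=t(g)+g=-\nabla\varphi(t(g))$. Then
\begin{equation}\label{gamma}
\gamma_i=2c_i^TM(t)^{-1}c_i\quad\mbox{and}\quad\langle\gamma,t\rangle=2\tr\big(M(t)^{-1}M(t)\big)=2k.
\end{equation}
If $a=(c_i^TZc_i)_i$ with $Z\succeq0$, then $\langle t,a\rangle=\tr(M(t)Z)\ge0$, and so $\langle g,a\rangle\le\langle\gamma,a\rangle$. Consequently
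\begin{equation}\label{Wgamma}
W_\K(g)\le\|\gamma(g)\|.
\end{equation}

Let $H:=\nabla^2\varphi(t(g))\succeq0$. By the inverse function theorem, $\gamma$ is smooth and $D\gamma=I-(I+H)^{-1}$. Thus $0\preceq D\gamma\preceq I$ and $D\gamma\preceq H$. In particular, $\gamma$ is $1$-Lipschitz and $\E\|\gamma\|^2$ is finite. The diagonal entries of $H$ are
\[
H_{ii}=2\big(c_i^TM(t)^{-1}c_i\big)^2=\frac12\gamma_i^2,
\]
so that $\tr D\gamma\le\frac12\|\gamma\|^2$. Using \eqref{gamma} and Lemma \ref{lem-facts}(i), we obtain
\[
\E\|\gamma\|^2=\E\langle\gamma,t\rangle+\E\langle\gamma,g\rangle=2k+\E\,\tr D\gamma\le2k+\frac12\E\|\gamma\|^2.
\]
Hence $\E\|\gamma\|^2\le4k$, and \eqref{Wgamma} completes the proof.
\end{proof}

The next lemma shows that averaging over the probes costs only a constant factor.

\begin{lemma}\label{lem-sd}
Let $S\subset J$ be nonempty and let $w_i\ge0$ for $i\in S$. Let $\K_S\subset[0,\infty)^S$ be the closed convex cone generated by the vectors $(w_iq_i(X,Y))_{i\in S}$, where $X,Y\in\R^{d\times d}$. Then $\sd(\K_S)\le72d$.
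\end{lemma}

\begin{proof}
Multiplying $A_i$ and $B_i$ by $\sqrt{w_i}$, we may assume that $w_i=1$. For a probe $\omega$, let $\K^\omega$ be the cone of Lemma \ref{lem-barrier} for the vectors $c_i(\omega)\in\R^{2d}$, $i\in S$, and write $W_\omega:=W_{\K^\omega}$. The function $(\omega,g)\mapsto W_\omega(g)$ is measurable, because the supremum can be computed from a countable dense set of matrices $Z$.

Consider a finite sum $a_i=\sum_jq_i(X_j,Y_j)$, $i\in S$. Such vectors $a$ are dense in $\K_S$. Put $z_j:=z(\omega;X_j,Y_j)$ and
\[
a_i^\omega:=\sum_j\langle c_i(\omega),z_j\rangle^2=c_i(\omega)^T\Big(\sum_jz_jz_j^T\Big)c_i(\omega).
\]
Then $a^\omega\in\K^\omega$. By \eqref{probe}, Lemma \ref{lem-moment} and Minkowski's inequality,
\[
\E_\omega a_i^\omega=a_i\quad\mbox{and}\quad\big(\E_\omega(a_i^\omega)^2\big)^{1/2}\le\sum_j3q_i(X_j,Y_j)=3a_i.
\]
It follows that, for every fixed $g$,
\[
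\langle g,a\rangle=\E_\omega\langle g,a^\omega\rangle\le\E_\omega\big(W_\omega(g)\|a^\omega\|\big)\le3\|a\|\big(\E_\omega W_\omega(g)^2\big)^{1/2}.
\]
By continuity this holds for all $a\in\K_S$, and hence $W_{\K_S}(g)^2\le9\E_\omega W_\omega(g)^2$. Taking the expectation in $g$ and applying Lemma \ref{lem-barrier} with $k=2d$, we get $\sd(\K_S)\le9\cdot8d$.
\end{proof}

We now show that the projection in Algorithm \ref{alg2} usually has many entries of modulus one.

\begin{lemma}\label{lem-color}
For any current weights, Step 3 of Algorithm \ref{alg2} leads to a successful iteration with probability at least $1-e^{-m/200}$.
\end{lemma}

\begin{proof}
Let $\K_S$ $(S\subset J_w)$ be the cones of Lemma \ref{lem-sd} for the current weights, and put $\K:=\K_{J_w}$. The restriction to $S$ of a vector of $\K$ belongs to $\K_S$. Let $\psi$ be the support function of the compact convex set
\[
\mathcal B:=\{a-a':a,a'\in\K,\ \|a+a'\|_1\le1\}.
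\]
Then $\mathcal P=[-1,1]^{J_w}\cap\{\psi\le\rho\}$. The origin is interior to both sets, so the normal cone of $\mathcal P$ at $x$ is the sum of their normal cones. A nonzero normal to $\{\psi\le\rho\}$ at $x$ is a positive multiple of a point $u\in\mathcal B$ with $\langle x,u\rangle=\rho$. Since $2\xi-x$ is normal to $\mathcal P$ at $x$, there are $a,a'\in\K$ and $\nu\in\R^{J_w}$ such that
\begin{equation}\label{kkt}
2\xi-x=a-a'+\nu,\qquad\langle x,a-a'\rangle\ge\rho\|a+a'\|_1,
\end{equation}
where $\nu_ix_i\ge0$ for all $i$, and $\nu_i=0$ if $|x_i|<1$. As $x_i(2\xi_i-x_i)\le1$, we deduce that
\begin{equation}\label{l1}
\rho\|a+a'\|_1\le\langle x,2\xi-x\rangle\le m.
\end{equation}

Suppose that the iteration is unsuccessful, and let
\begin{equation}\label{setS}
S:=\Big\{i\in J_w:|x_i|<1,\ a_i+a_i'\le\frac1{\theta\rho}\Big\}.
\end{equation}
The first condition excludes fewer than $\theta m$ indices. By \eqref{l1}, the second excludes at most $\theta m$. Hence $|S|\ge(1-2\theta)m$. Moreover, \eqref{kkt} gives
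\begin{equation}\label{margin}
\xi_i(a_i-a_i')=2-\xi_ix_i\in[1,3]\quad\forall i\in S.
\end{equation}

For every nonempty $S\subset J_w$, define the following set, which does not depend on $\xi$:
\[
T_S:=\Big\{u-u':u,u'\in\K_S,\ \ \|u\|,\|u'\|\le\frac{\sqrt m}{\theta\rho},\ \ \|u-u'\|_\infty\le3\Big\}.
\]
By Lemma \ref{lem-sd} and the choice of $\rho$,
\[
\E\sup_{t\in T_S}\langle g,t\rangle\le\frac{2\sqrt m}{\theta\rho}\,\E W_{\K_S}(g)\le\frac{2\sqrt{ms}}{\theta\rho}=\frac m3.
\]
For the set \eqref{setS}, the restriction $t$ of $a-a'$ to $S$ belongs to $T_S$, and $\sum_{i\in S}\xi_it_i\ge|S|$ by \eqref{margin}. Thus an unsuccessful iteration implies the event of Lemma \ref{lem-fit} with $b=3$ and $\alpha=2\theta=10^{-3}$. Since
\[
10^{-3}\ln(1000e)-\frac1{72}<0.008-0.0138<-\frac1{200},
\]
the proof is complete.
\end{proof}

These lemmas give the two main theorems.

\begin{theorem}[size and cost of Algorithm \ref{alg1}]\label{thm-sample}
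Let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm \ref{alg1} returns an $\varepsilon$-sparsifier of size at most $\lceil60d\varepsilon^{-2}\ln(8d^2/\delta)\rceil$. Its sampling probabilities are computed in $\OO((n+d)d^2\log(2n/\delta))$ arithmetic operations.
\end{theorem}

\begin{proof}
For one probe, the vectors $c_i$, the matrices $\Gamma$ and $\Gamma^+$, and the scores $\ell_i$ cost $\OO(nd^2+d^3)$ operations. This gives the operation count.

Condition on probes for which the conclusion of Lemma \ref{lem-sens} holds. All the forms $q_i$ vanish on the kernel of $Q$. On the orthogonal complement of this kernel, whose dimension is at most $2d^2$, choose a basis in which $Q$ has the matrix $I$. In this basis $q_i$ has a positive semidefinite matrix $\tilde q_i$ with $\|\tilde q_i\|=\tau_i$. In particular, $\tilde q_i=0$ if $p_i=0$. A draw of the index $i$ contributes the matrix $\tilde q_i/(Np_i)$, whose norm is at most $20d/N$, and the expected sum of the $N$ contributions is $I$. By Lemma \ref{lem-facts}(v), the conditional probability that $w$ is not an $\varepsilon$-sparsifier is at most $4d^2\exp(-\varepsilon^2N/(60d))\le\delta/2$.
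\end{proof}

\begin{theorem}[linear-size sparsifiers]\label{thm-main}
There is an absolute constant $c$ such that, for all $n$, $d$ and $\varepsilon\in(0,1)$, any $n$ pairs of real $d\times d$ matrices have an $\varepsilon$-sparsifier of size at most $cd/\varepsilon^2$. Algorithm \ref{alg2} returns one almost surely, after an expected number of $\OO(\log(2n))$ projections.
\end{theorem}

\begin{proof}
The set $\mathcal P$ is symmetric, so the change of sign in Step 4 keeps $x$ in $\mathcal P$. A successful iteration therefore replaces $w$ by a nonnegative vector $w'$ with
\begin{equation}\label{onestep}
|J_{w'}|\le(1-\theta/2)|J_w|\quad\mbox{and}\quad(1-\rho)Q_w\le Q_{w'}\le(1+\rho)Q_w.
\end{equation}
Hence there are $\OO(\log(2n))$ successful iterations. Since $m>m_*>200$ in Step 3, each projection is successful with probability at least $1/2$ by Lemma \ref{lem-color}. This proves termination and the bound on the number of projections. The output has size at most $m_*=cd/\varepsilon^2$, where $c:=72\cdot48^2\theta^{-4}$.

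Number the successful iterations backwards by $j=0,1,\dots$. By \eqref{onestep}, the $j$-th one starts with $m>m_*(1-\theta/2)^{-j}$. Using $\sqrt{1-\theta/2}\le1-\theta/4$, we see that the corresponding parameters $\rho_j$ satisfy
\[
\sum_j\rho_j\le\frac6\theta\sqrt{\frac s{m_*}}\sum_{j\ge0}\Big(1-\frac\theta4\Big)^j=\frac{24}{\theta^2}\sqrt{\frac s{m_*}}=\frac\varepsilon2.
\]
Consequently $\prod_j(1-\rho_j)\ge1-\varepsilon/2$ and $\prod_j(1+\rho_j)\le e^{\varepsilon/2}\le1+\varepsilon$. By \eqref{onestep}, the output is an $\varepsilon$-sparsifier.
\end{proof}

As a corollary, we obtain sparsifiers for the noncommutative analogues of graph Laplacians. Up to sign, these are the Lindblad generators with Hermitian jump operators and no Hamiltonian part.

\begin{corollary}\label{cor-lap}
Theorem \ref{thm-main} holds for complex matrices $A_i,B_i,X,Y$, with $2c$ in place of $c$. In particular, let $C_1,\dots,C_n\in\mathbb C^{d\times d}$ be Hermitian, and put
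\[
\mathcal L(X):=\sum_{i\in J}[C_i,[C_i,X]],\qquad\mathcal L_w(X):=\sum_{i\in J}w_i[C_i,[C_i,X]].
\]
For each $\varepsilon\in(0,1)$, there is $w\ge0$ with at most $2cd/\varepsilon^2$ nonzero entries such that $(1-\varepsilon)\mathcal L\preceq\mathcal L_w\preceq(1+\varepsilon)\mathcal L$ on $\mathbb C^{d\times d}$ with the Frobenius inner product.
\end{corollary}

\begin{proof}
The map $M\mapsto\left(\begin{smallmatrix}\mathrm{Re}M&-\mathrm{Im}M\\\mathrm{Im}M&\mathrm{Re}M\end{smallmatrix}\right)$ preserves sums and products and doubles $\|M\|_F^2$. So the first assertion follows from Theorem \ref{thm-main} in dimension $2d$. For the second, take $A_i=B_i=C_i$ and $Y=X$, and note that $\langle X,\mathcal L_w(X)\rangle=\sum_iw_i\|[C_i,X]\|_F^2$.
\end{proof}

\begin{remark}
If $C=e_je_k^T+e_ke_j^T$ and $X$ is diagonal with entries $x_1,\dots,x_d$, then $\|[C,X]\|_F^2=2(x_j-x_k)^2$. Thus Corollary \ref{cor-lap} contains the existence of linear-size graph sparsifiers \cite{BSS}, apart from the value of the constant. In the same sense, the case $B_i=0$ of Theorem \ref{thm-main} is the existence theorem of \cite{dCHS} for sums of positive semidefinite matrices of order $d$.
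\end{remark}

\section{Application and lower bound}\label{sec4}

We now return to the JD problem. Let $1\le r\le d$, and let $\St(r,d):=\{U\in\R^{d\times r}:U^TU=I\}$ carry the metric $\langle\eta,\eta'\rangle=\tr(\eta^T\eta')$. Its geodesics satisfy $\ddot U=-U\dot U^T\dot U$; see \cite{EAS}. The columns of $U$ are denoted by $u_1,\dots,u_r$.

Let $C_1,\dots,C_n$ be real and symmetric. We write $f_w$ and $h_w$ for the sums \eqref{jd} and \eqref{res} with the $i$-th term multiplied by $w_i$, and we set
\[
\Sigma:=\frac1n\sum_{i\in J}C_i^2,\qquad\Sigma_w:=\frac1n\sum_{i\in J}w_iC_i^2,\qquad\Lambda:=\|\Sigma\|.
\]
For a unit vector $u$ and a symmetric matrix $C$,
\begin{equation}\label{ident}
\|Cu-(u^TCu)u\|^2=\|Cu\|^2-(u^TCu)^2=\frac12\|[C,uu^T]\|_F^2.
\end{equation}
In particular, $f(U)=h(U)-\tr(U^T\Sigma U)$ and $0\le h(U)\le\tr(U^T\Sigma U)\le r\Lambda$.

\begin{theorem}[one sub-sample for the whole manifold]\label{thm-jd}
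Let $w$ be an $\varepsilon$-sparsifier of the pairs $(C_i,C_i)$; by Theorem \ref{thm-main}, one of size $\OO(d/\varepsilon^2)$ exists. Then, for every $r$ and every $U\in\St(r,d)$,
\begin{align}
|h_w(U)-h(U)|&\le\varepsilon h(U),\label{h0}\\
\|\grad h_w(U)-\grad h(U)\|_F&\le4\varepsilon\sqrt{\Lambda h(U)},\label{h1}\\
\|\Hess h_w(U)-\Hess h(U)\|&\le\varepsilon\big(8\Lambda+12\sqrt{\Lambda h(U)}\big).\label{h2}
\end{align}
Moreover, $|f_w(U)-f(U)|\le2\varepsilon\,\tr(U^T\Sigma U)$, and the gradients and the Hessians of $f_w$ and $f$ differ by at most $6\varepsilon\Lambda\sqrt r$ and $24\varepsilon\Lambda\sqrt r$, respectively.
\end{theorem}

\begin{proof}
Define
\[
\mathcal E(X):=\frac1n\sum_{i\in J}\|[C_i,X]\|_F^2,\qquad\mathcal D(X,X'):=\frac1n\sum_{i\in J}(w_i-1)\big\langle[C_i,X],[C_i,X']\big\rangle.
\]
By assumption, $|\mathcal D(X,X)|\le\varepsilon\mathcal E(X)$. Polarization and rescaling give the first of the inequalities
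\begin{equation}\label{bil}
|\mathcal D(X,X')|\le\varepsilon\sqrt{\mathcal E(X)\mathcal E(X')},\qquad\mathcal E(X)\le4\Lambda\|X\|_F^2,
\end{equation}
and the second follows from $\|[C_i,X]\|_F^2\le2\|C_iX\|_F^2+2\|XC_i\|_F^2$. With $P_j:=u_ju_j^T$, identity \eqref{ident} shows that
\[
2h(U)=\sum_{j=1}^r\mathcal E(P_j),\qquad2\big(h_w(U)-h(U)\big)=\sum_{j=1}^r\mathcal D(P_j,P_j).
\]
This proves \eqref{h0}.

Let $U(t)$ be a geodesic through $U$ whose velocity $\eta$ has norm one. Then $\|\ddot U\|_F\le1$, the $j$-th column $\eta_j$ of $\eta$ is orthogonal to $u_j$, and
\[
\dot P_j=\eta_ju_j^T+u_j\eta_j^T,\qquad\ddot P_j=\ddot u_ju_j^T+u_j\ddot u_j^T+2\eta_j\eta_j^T.
\]
Hence $\sum_j\|\dot P_j\|_F^2=2$ and $\sum_j\|\ddot P_j\|_F^2\le16$. By \eqref{bil} and the Cauchy--Schwarz inequality, the first two derivatives of $h_w-h$ along the geodesic satisfy
\begin{align*}
\Big|\sum_j\mathcal D(P_j,\dot P_j)\Big|&\le\varepsilon\sqrt{2h(U)\cdot8\Lambda},\\
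\Big|\sum_j\big(\mathcal D(\dot P_j,\dot P_j)+\mathcal D(P_j,\ddot P_j)\big)\Big|&\le8\varepsilon\Lambda+\varepsilon\sqrt{2h(U)\cdot64\Lambda}.
\end{align*}
Since $\eta$ is arbitrary and Hessians are self-adjoint, \eqref{h1} and \eqref{h2} follow.

Finally, taking $Y=0$ in the definition of a sparsifier gives $-\varepsilon\Sigma\preceq\Sigma_w-\Sigma\preceq\varepsilon\Sigma$. So $\tr(U^T(\Sigma_w-\Sigma)U)$ is at most $\varepsilon\,\tr(U^T\Sigma U)$ in modulus. Its first two derivatives along the geodesic are
\[
2\tr\big(\eta^T(\Sigma_w-\Sigma)U\big)\quad\mbox{and}\quad2\tr\big(\eta^T(\Sigma_w-\Sigma)\eta\big)-2\tr\big(U^T(\Sigma_w-\Sigma)U\eta^T\eta\big),
\]
which are at most $2\varepsilon\Lambda\sqrt r$ and $4\varepsilon\Lambda$ in modulus. Adding these bounds to \eqref{h0}--\eqref{h2}, and using $h(U)\le\tr(U^T\Sigma U)\le r\Lambda$, we get the assertions about $f$.
\end{proof}

As in \cite{Xu,LW}, a point is called $(\varepsilon_g,\varepsilon_H)$-optimal for a function if the gradient there has norm at most $\varepsilon_g$ and the Hessian has no eigenvalue below $-\varepsilon_H$. The next corollary follows directly from \eqref{h0}--\eqref{h2}.

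\begin{corollary}\label{cor-opt}
Let $w$ be as in Theorem \ref{thm-jd}, and let $U\in\St(r,d)$.

{\rm(i)} If $h_w(U)\le\beta\min h_w$ with $\beta\ge1$, then $h(U)\le\beta\frac{1+\varepsilon}{1-\varepsilon}\min h$.

{\rm(ii)} If $U$ is $(\varepsilon_g,\varepsilon_H)$-optimal for $h_w$, then it is $(\varepsilon_g',\varepsilon_H')$-optimal for $h$, where
\[
\varepsilon_g':=\varepsilon_g+4\varepsilon\sqrt{\Lambda h(U)},\qquad\varepsilon_H':=\varepsilon_H+\varepsilon\big(8\Lambda+12\sqrt{\Lambda h(U)}\big).
\]
\end{corollary}

\begin{remark}
(i) One may run Algorithm \ref{alg1} once and then apply the cubic regularization algorithm of \cite{LW} to $h_w$. All later evaluations, including those in the acceptance test, involve only the selected matrices, whose number is bounded independently of $n$. Corollary \ref{cor-opt} transfers the outcome to the full residual, and the gradient error vanishes together with the residual.

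(ii) The same weights preserve two other criteria within the factor $1\pm\varepsilon$. The first is the joint block diagonalization cost for every block structure, because orthogonal projectors $P_j$ with sum $I$ satisfy $\|C-\sum_jP_jCP_j\|_F^2=\frac12\sum_j\|[C,P_j]\|_F^2$. The second is the non-orthogonal criterion $\sum_i\min_{D_i}\|C_iV-V'D_i\|_F^2$, where the $D_i$ are diagonal and $V,V'\in\R^{d\times r}$ are arbitrary. Indeed, for $\|v'\|=1$ we have $\min_\lambda\|Cv-\lambda v'\|^2=\frac12\|Cvv'^T-v'v^TC\|_F^2$, and a zero column of $V'$ corresponds to $Y=0$.

(iii) The relative estimate \eqref{h0} has no analogue for $f$ itself. Consider the matrices $e_je_k^T+e_ke_j^T$ with $j<k$. Rotate $e_j,e_k$ by $\pi/4$, and keep $r$ of the resulting basis vectors, including a rotated one. Only the term with index $(j,k)$ then contributes to $f$. So a relative approximation of $f$ needs all $d(d-1)/2$ matrices.
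\end{remark}

It remains to show that the size in Theorem \ref{thm-jd} cannot be improved. We need a sign matrix whose nuclear norm stays large when a few entries are changed arbitrarily. The proof uses the familiar width estimate for the nuclear norm ball; cf. \cite{SrSh}.

\begin{lemma}\label{lem-rigid}
For each $k\ge1$, there is $H\in\{-1,1\}^{k\times k}$ such that every real matrix $Z$ differing from $H$ in at most $k^2/100$ entries satisfies $\|Z\|_*>k^{3/2}/6$.
\end{lemma}

\begin{proof}
For a set $S$ of positions, let $T_S$ consist of the restrictions to $S$ of the matrices $Z$ such that $\|Z\|_*\le k^{3/2}/6$ and $|Z_{ab}|\le1$ on $S$. Let $G$ be a standard Gaussian matrix, and let $G_S$ be obtained by setting its entries outside $S$ to zero. Since $G_S$ is a conditional expectation of $G$, Lemma \ref{lem-facts}(iii) gives $\E\|G_S\|\le\E\|G\|\le2\sqrt k$. By the duality of the spectral and nuclear norms, \eqref{width} holds with $m=k^2$.

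Apply Lemma \ref{lem-fit} with $b=1$ and $\alpha=1/100$. As $\ln(100e)/100<1/8$, some sign matrix $H$ avoids the event in that lemma. If $\|Z\|_*\le k^{3/2}/6$ and $Z$ agreed with $H$ on a set $S$ with $|S|\ge0.99k^2$, then its restriction would lie in $T_S$ and $\sum_{(a,b)\in S}H_{ab}Z_{ab}=|S|$. This is a contradiction.
\end{proof}

\begin{theorem}[optimality of the size]\label{thm-lower}
There is an absolute constant $c'>0$ with the following property. For all $d\ge2$ and $\varepsilon\in(0,1)$, there is a family of symmetric $d\times d$ matrices such that, for each $r\in\{1,\dots,d\}$, every real vector $w$ satisfying \eqref{h0} on $\St(r,d)$ has at least $c'\min\{d/\varepsilon^2,d^2\}$ nonzero entries.
\end{theorem}

\begin{proof}
Both $h$ and $h_w$ are sums over the columns of $U$. Summing \eqref{h0} over all choices of $r$ columns of an orthogonal matrix shows that \eqref{h0} also holds on $\St(d,d)$. So we may assume that $r=d$.

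Assume first that $\varepsilon>1/36$. Take $C_j:=e_{2j}e_{2j}^T$ for $1\le j\le\lfloor d/2\rfloor$. If $U$ is the rotation by $\pi/4$ in the plane of $e_{2j-1}$ and $e_{2j}$, then the $j$-th term is the only nonzero term of $h(U)$. Hence $|w_j-1|\le\varepsilon<1$ for every $j$. The number of nonzero weights is $\lfloor d/2\rfloor\ge d/(3\cdot36^2\varepsilon^2)$.

Assume now that $\varepsilon\le1/36$, and put
\[
k:=\min\big\{\lfloor(36\varepsilon)^{-2}\rfloor,\lfloor d/2\rfloor\big\},\qquad p:=\Big\lfloor\frac d{2k}\Big\rfloor\ge\frac d{4k}.
\]
Choose $2pk$ distinct standard basis vectors and label them $e_{l,a}$ and $e'_{l,a}$, where $1\le l\le p$ and $1\le a\le k$. With $H$ from Lemma \ref{lem-rigid}, consider the $n=pk^2$ matrices
\[
C_{lab}:=e_{l,a}e_{l,a}^T+H_{ab}\big(e_{l,a}(e'_{l,b})^T+e'_{l,b}e_{l,a}^T\big).
\]
For an orthogonal matrix $U$, the residual of $C_{lab}$ is
\[
\phi_{lab}(U):=3-\|\diag(U^TC_{lab}U)\|_F^2\in[0,3].
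\]
Let $w$ satisfy \eqref{h0}, and define $Z^l\in\R^{k\times k}$ by $Z^l_{ab}:=(1-w_{lab})H_{ab}$. We claim that
\begin{equation}\label{nuc}
\sum_{l=1}^p\|Z^l\|_*\le3\varepsilon pk^2.
\end{equation}

To see this, choose orthogonal matrices $O^l$ of order $k$ with $\langle Z^l,O^l\rangle=\|Z^l\|_*$, and set
\[
\Omega:=\sum_{l,a,b}O^l_{ab}\big(e'_{l,b}e_{l,a}^T-e_{l,a}(e'_{l,b})^T\big).
\]
Then $\Omega$ is skew-symmetric and $\Omega^2=-\Pi$, where $\Pi$ is the orthogonal projector onto the span of the chosen vectors. Hence $U(t):=I-\Pi+\Pi\cos t+\Omega\sin t$ is orthogonal. The function
\[
\Delta(t):=\sum_{l,a,b}(w_{lab}-1)\phi_{lab}(U(t))
\]
is a trigonometric polynomial of degree at most four, and $|\Delta(t)|\le3\varepsilon pk^2$ for all $t$ by \eqref{h0}. Bernstein's inequality \cite{Zyg} states that the derivative of a trigonometric polynomial is bounded by its degree times its maximum modulus. Thus $|\Delta'(0)|\le12\varepsilon pk^2$.

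On the other hand, at $t=0$ the only nonzero diagonal entry of $U(t)^TC_{lab}U(t)$ is the one belonging to $e_{l,a}$. It equals $1$, and its derivative is $2e_{l,a}^TC_{lab}\Omega e_{l,a}=2H_{ab}O^l_{ab}$. So the derivative of $\phi_{lab}(U(t))$ at $0$ is $-4H_{ab}O^l_{ab}$, and
\[
\Delta'(0)=4\sum_l\langle Z^l,O^l\rangle=4\sum_l\|Z^l\|_*.
\]
This proves \eqref{nuc}.

Suppose that $w$ has at most $pk^2/200$ nonzero entries. Then, for at least $p/2$ values of $l$, the matrix $Z^l$ differs from $H$ in at most $k^2/100$ entries. Lemma \ref{lem-rigid} and \eqref{nuc} give $pk^{3/2}/12<3\varepsilon pk^2$, that is, $k>(36\varepsilon)^{-2}$. This contradicts the choice of $k$. Therefore the number of nonzero weights exceeds
\[
\frac{pk^2}{200}\ge\frac{dk}{800}\ge\frac d{800}\min\Big\{\frac1{2\cdot36^2\varepsilon^2},\frac d3\Big\},
\]
which completes the proof.
\end{proof}

Theorems \ref{thm-main}, \ref{thm-jd} and \ref{thm-lower} together answer the question raised in the introduction.

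\begin{corollary}
Let $d\ge2$, $1\le r\le d$ and $d^{-1/2}\le\varepsilon<1$. In the worst case over finite families of real symmetric $d\times d$ matrices, the smallest reweighted subfamily that preserves the residual \eqref{res} within a factor $1\pm\varepsilon$ on all of $\St(r,d)$ has $\Theta(d/\varepsilon^2)$ members, with absolute implied constants. For these $\varepsilon$, the size in Theorem \ref{thm-main} is also optimal up to a constant factor.
\end{corollary}

\end{document}
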